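# Learning pairwise graphical models in polynomial time from a number of samples linear in the alphabet size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that recovers the graph of a bounded-width pairwise graphical model from $O(q\sqrt{\log p}+\log p)$ samples. Here $p$ is the number of variables, $q$ is the alphabet size, and every edge has constant root-mean-square strength. This is optimal in $q$ and $p$ jointly. The best previous guarantee scales as $q^4\log(pq)$, and a single edge has order $q^2$ parameters. We need neither a degree bound nor correlation decay. With arbitrary external fields, $O(q\log(pq))$ samples suffice. The main step is an efficient estimator for multinomial logistic regression that learns the conditional probability of every set of labels from $O(q+\log p)$ samples.

## 1 Introduction

We observe $n$ independent copies of a vector $X\in[q]^p$ drawn from the pairwise graphical model

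$$
\mathbb P(X=x)\ \propto\ \exp\Big(\sum_{i<j}W_{ij}(x_i,x_j)+\sum_i h_i(x_i)\Big). \tag{1}
$$

The $q\times q$ matrices $W_{ij}=W_{ji}^T$ have centered rows and columns. The goal is to recover the graph $\{ij: W_{ij}\ne0\}$.

The usual approach regresses each variable on the others. With label $Y=X_i$ and features $Z=(Z_1,\dots,Z_G)=X_{-i}$, this is a multinomial logistic regression:

$$
\mathbb P(Y=a\mid Z=z)\ \propto\ e^{W(a,z)},\qquad W(a,z)=\sum_{g=1}^G W_g(a,z_g). \tag{2}
$$

The field $h_i$ is absorbed into one of the blocks $W_g$. Each block has $q^2$ entries, so when $n\ll q^2$ no block can be estimated, even in mean square. We ask whether an efficient algorithm can still find the graph.

**Existing work on sample complexity.** Hamilton, Koehler and Moitra [13] extended Bresler's algorithm for Ising models [2] to general alphabets and bounded degree. For bounded width and edges with $\|W_{ij}\|_\infty\ge\tau$, Klivans and Meka [16] need $\tilde O(q^5\tau^{-4}\log p)$ samples (see [24] for the exponent). Wu, Sanghavi and Dimakis [24] improved this to $O(q^4\tau^{-4}\log(pq))$ with a group-constrained logistic regression. The bound of Vuffray, Misra and Lokhov [23] grows as the fourth power of the L1 norm of the coefficients in a known basis. That norm is of order $q$ for a random sign matrix in the Fourier basis.

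Distribution testing can use fewer samples than there are parameters. However, generic conditional independence testing needs order $q^{7/4}$ samples even with a single conditioning variable [3, 20]. To our knowledge, no polynomial-time algorithm was known to recover general bounded-width models from $o(q^2)$ samples, even when all edges are strong.

**What this paper shows.** For fixed width and edge strength, we determine the number of samples that a polynomial-time algorithm needs: it is of order $q\sqrt{\log p}+\log p$. We first learn Model (2) in a spectral norm from $O(q+\log G)$ samples. The estimator alternates between fitting a group-constrained likelihood to denoised contingency tables and correcting these tables with weights taken from the fit. We then use it to reduce each edge decision to a two-sample test.

Several ingredients come from earlier work.

- The correction loop and Lemma 3 adapt the energy and counting arguments of weak regularity and multicalibration [9, 12, 22].
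- Reweighting a fit by ratios of marginals and then using convexity is close to the analysis of entropic transport in [18].
- As in Group Lasso analyses [5, 14], we apply Cauchy–Schwarz block by block and center each block norm before the union bound. This is why $q$ and $\log G$ add.
- The edge statistic is an expected conditional covariance, as in [21]. The two-sample test is a variant of [4, 6, 11].
- The lower bound uses the construction of [17], and the symbol splitting in Corollary 1 follows [7, 10].

## 2 Statistical analysis

We write $\mathbb E_a$ and $\mathbb E_b$ for uniform averages over $[q]$. Densities, inner products and L1 and L2 norms on $[q]$ and $[q]^2$ refer to the uniform probability measure. For example, $\|U\|_2^2=\mathbb E_{a,b}U(a,b)^2$. Products, quotients and exponentials of matrices are entrywise. The cut norm is

$$
\|U\|_\square=\max_{\phi,\psi:[q]\to[-1,1]}\mathbb E_{a,b}\,U(a,b)\phi(a)\psi(b).
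$$

For a function $F(a,z)$, norms are taken with $a$ uniform and independent of $Z$. We also view $F$ as the operator $\phi\mapsto\mathbb E_a\phi(a)F(a,\cdot)$ between the two L2 spaces. Its operator norm is $\|F\|_{\rm op}$, and its Schatten 4-norm is given by

$$
\|F\|_{S_4}^4=\mathbb E\big(\mathbb E_aF(a,Z)F(a,Z')\big)^2,
$$

where $Z'$ is an independent copy of $Z$. Comparing singular values gives $\|F\|_{\rm op}\le\|F\|_{S_4}\le\|F\|_2$ and $\|F\|_{S_4}^2\le\|F\|_{\rm op}\|F\|_2$.

Throughout, $\lambda\ge1$ and $\tau\in(0,1]$ are known, and $B=e^{2\lambda}$. The letter $C$ denotes computable constants that depend only on $\lambda$ and may change from line to line. All of them are at most $\exp(e^{O(\lambda)})$. "Polynomial time" means a number of real operations bounded by a fixed polynomial in the number of variables, $q$ and the stated sample size.

### 2.1 Bounds on the width and on the edges

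**Assumption 1.**

- Assumption 1.1 holds if $\|h_i\|_\infty+\sum_{j\ne i}\|W_{ij}\|_\infty\le\lambda$ for every $i$.
- Assumption 1.2 holds if $\|W_{ij}\|_2\ge\tau$ for every edge $ij$.

For the regression problem, the features need not follow a graphical model.

**Assumption 2.** The numbers $\lambda_g=\|W_g\|_\infty$ satisfy $\sum_g\lambda_g\le\lambda$. For every $g$, the conditional density $f_g(b\mid z_{-g})$ of $Z_g$ given the other features lies in $[1/B,B]$.

Assumption 1.1 implies Assumption 2 at every node. Indeed, all full conditional densities lie in $[1/B,B]$, and conditioning on fewer variables averages them.

### 2.2 The estimator

For a family of matrices $V=(V_1,\dots,V_G)$, let

$$
V(a,z)=\sum_gV_g(a,z_g),\qquad N_V(z)=\mathbb E_ae^{V(a,z)},\qquad \pi_V(a,z)=\frac{e^{V(a,z)}}{N_V(z)}.
$$

The target is $\pi=\pi_W$. For a function $F(a,z)$, define the matrix

$$
M_g[F](a,b)=\mathbb E\big[F(a,Z)\,q\mathbf 1\{Z_g=b\}\big].
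$$

Then $M_g:=M_g[\pi]$ is the joint density of $(Y,Z_g)$, and its entries lie in $[B^{-2},B^2]$. We use the group norm and constraint set

$$
\Omega(V)=\sum_g\max_a\|V_g(a,\cdot)\|_2,\qquad
\mathcal V=\Big\{V:\ \max_g\|V_g\|_\infty\le9\lambda,\ \ \Omega(V)\le\Lambda\Big\},
$$

where $\Lambda=3B^{13}\lambda$.

Fix $\gamma\in(0,1)$. The estimator maintains tables $\hat M_g$ with entries in $[B^{-2},B^2]$. We say that $V\in\mathcal V$ *fits* the tables if

$$
\sum_g\big\langle M_g[\pi_V]-\hat M_g,\ V_g-V'_g\big\rangle\le\gamma\qquad\text{for all }V'\in\mathcal V. \tag{3}
$$

We say that block $g$ is *balanced* if

$$
\big\|H\,(M_g-\hat M_g)\big\|_\square\le\gamma^4\qquad\text{for each }H\in\big\{1,\ \hat M_g,\ e^{V_g}/\hat M_g\big\}. \tag{4}
$$

Starting from $\hat M_g\equiv1$, the estimator repeats two steps on fresh samples for $t=1,\dots,T$.

1. **Fit.** Compute $V^t\in\mathcal V$ that fits the current tables.
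2. **Audit.** For each $g$, either certify (4) with $V=V^t$, or move $\hat M_g$ closer to $M_g$ in L2.

It returns $\hat\pi=T^{-1}\sum_t\pi_{V^t}$. Appendix B specifies both steps and $T$.

### 2.3 Balance conditions

The tables need not approach the true ones in L2. Theorem 1 says that balance is enough on the few blocks where they may stay far apart.

**Theorem 1.** Let Assumption 2 hold and let $\mathcal J=\{g:\lambda_g\ge\gamma\}$. Suppose that

- $V\in\mathcal V$ fits the tables;
- every block $g\in\mathcal J$ is balanced;
- $\|M_g-\hat M_g\|_2\le2B^3\gamma$ for every $g\notin\mathcal J$.

Then $\|\pi_V-\pi\|_{S_4}\le C\gamma^{1/4}$.

The proof is in Appendix A. It compares $\pi_V$ with the function obtained by multiplying the factors $e^{V_g}$ by $M_g/\hat M_g$. The third weight in (4) makes this change small in operator norm. Condition (3) then forces the new function to be close to $\pi$ in L2.

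### 2.4 Upper bounds for prediction and graph recovery

Theorems 2 and 3 and Corollary 1 are our main results. In all three, $\delta\in(0,1/2)$.

**Theorem 2.** Let Assumption 2 hold and let $\epsilon\in(0,1)$. With $\gamma=\epsilon^4/C$, the estimator runs in polynomial time and uses

$$
n\le C\epsilon^{-73}\big(q+\log(G/\delta)\big)
$$

samples. With probability at least $1-\delta$, it satisfies $\|\hat\pi-\pi\|_{S_4}\le\epsilon$. In particular, the conditional probabilities $\hat{\mathbb P}$ defined by $\hat\pi$ satisfy

$$
\max_{A\subset[q]}\ \mathbb E\Big(\hat{\mathbb P}(Y\in A\mid Z)-\mathbb P(Y\in A\mid Z)\Big)^2\le\epsilon^2. \tag{5}
$$

The bound on $\|\hat\pi-\pi\|_{S_4}$ still holds if the labels follow a conditional density $\pi^\circ$ with $\|\pi^\circ-\pi\|_1\le\epsilon^{16}/C$.

**Theorem 3.** Let $\ell=\log(p/\delta)$.

- Under Assumptions 1.1 and 1.2, a polynomial-time algorithm recovers the graph with probability at least $1-\delta$ from
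$$
n\le C\,\frac{q\sqrt\ell+\ell}{\tau^2}+C\,\frac{q+\ell}{\tau^{73}}
$$
samples.
- Let $q$ be even and $J=\lfloor p/2\rfloor\ge16$. If $n\le(q\sqrt{\log J}+\log J)/(4\tau^2)$, then no algorithm, efficient or not, recovers the graph of every such model with probability at least $2/3$.

The proofs are in Appendices B and C. Assumption 1.1 forces every symbol to have probability of order $1/q$, which is restrictive for large alphabets. The next result, proved in Appendix D, allows arbitrarily uneven marginals.

**Corollary 1.** Suppose that $\sum_{j\ne i}\|W_{ij}\|_\infty\le\lambda$ for every $i$, with no bound on the fields. Suppose also that every edge has conditional mutual information $I(X_i;X_j\mid X_{-ij})\ge\tau^2$. Then a polynomial-time algorithm recovers the graph with probability at least $1-\delta$ from $C\tau^{-89}q\log(pq/\delta)$ samples.

**Discussion.** For fixed $\lambda$ and $\tau$, the two parts of Theorem 3 match. Requiring polynomial time therefore costs only a constant factor in samples. In Theorem 2, order $q$ samples are necessary, since (5) includes learning the law of $Y$ in total variation. Moving the maximum in (5) inside the expectation would include learning the law of $(Y,Z_1)$, which takes order $q^2$ samples.

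We do not settle the dependence on $\tau$ and $\lambda$. The exponents 73 and 89 are not optimized. Our constants are doubly exponential in $\lambda$, as in [2, 13], whereas those of [16, 24] are singly exponential. The width in [24] is also more permissive, since it takes the maximum over the symbol of $X_i$ outside the sum over $j$.

**Comparison for strong and weak edges.** Assumption 1.2 implies $\|W_{ij}\|_\infty\ge\tau$, so the bound of [24] applies to our models. For fixed $\tau$, we reduce it from $q^4\log(pq)$ to $q\sqrt{\log p}+\log p$. This covers unstructured potentials such as random sign matrices, with no smoothness, low rank or known basis.

There is no conflict with the $\Omega(q^2)$ lower bound in [24]. That bound uses an edge supported on four cells, for which $\|W_{ij}\|_2=2/q$. For such weak edges, and for small alphabets, the earlier bounds are better than ours.

## References

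1. N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
2. G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.
3. C. Canonne, I. Diakonikolas, D. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018.
4. S. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
5. A. Dedieu. An error bound for Lasso and Group Lasso in high dimensions. arXiv, 2019.
6. I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.
7. I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.
8. M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
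9. A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
10. O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. *ECCC*, 2016.
11. S. Gupta and E. Price. Sharp constants in uniformity testing via the Huber statistic. *COLT*, 2022.
12. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
13. L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.
14. J. Huang and T. Zhang. The benefit of group sparsity. *Ann. Statist.*, 2010.
15. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
16. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
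17. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
18. P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
19. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
20. J. Seyfried, S. Sen and M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025.
21. R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
22. L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
23. M. Vuffray, S. Misra and A. Lokhov. Efficient learning of discrete graphical models. *NeurIPS*, 2020.
24. S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*, 2019.

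## Appendix A. Proof of Theorem 1

We use three lemmas. Let $\mathcal U=2\mathcal V=\{U:\max_g\|U_g\|_\infty\le18\lambda,\ \Omega(U)\le2\Lambda\}$.

**Lemma 1.** Let $U,V\in\mathcal U$, $a,b\in[q]$ and $g\le G$. Conditionally on $Z_g=b$, and hence also unconditionally, each of

$$
e^{U(a,Z)}/N_V(Z),\qquad U(a,Z),\qquad \log N_V(Z)
$$

has fourth moment at most $C$.

*Proof.* Given any subset of the other features, $Z_k$ has density at most $B$. Since $e^x\le1+xe^x$ for $x\ge0$, the conditional expectation of $e^{8|U_k(a,Z_k)|}$ is at most $1+8Be^{144\lambda}\|U_k(a,\cdot)\|_2$. Integrating the features $k\ne g$ one at a time gives

$$
\mathbb E\big[e^{8|U(a,Z)|}\mid Z_g=b\big]\le e^{144\lambda}\exp\big(16Be^{144\lambda}\Lambda\big).
$$

Jensen's inequality gives $N_V^{\pm8}\le\mathbb E_ae^{8|V(a,Z)|}$. The claims follow, the first by Cauchy–Schwarz. ∎

**Lemma 2.** Let block $g$ be balanced. Put $D=M_g-\hat M_g$ and $A_g=\{a:\|D(a,\cdot)\|_2>2B^3\lambda_g\}$. Then

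$$
\|D\|_2\le B^3\lambda_g+2B\gamma^2,\qquad \|\mathbf 1_{A_g}D\|_2\le2B\gamma^2,
$$

where $\mathbf 1_AD$ denotes $D$ with the rows outside $A$ set to zero.

*Proof.* The matrix $L=M_ge^{-W_g}$ can be written as

$$
L(a,b)=\mathbb E\Big[e^{\sum_{k\ne g}W_k(a,Z_k)}\cdot\frac{f_g(b\mid Z_{-g})}{N_W(b,Z_{-g})}\Big].
$$

The first factor does not involve $b$ and is at most $e^\lambda$. The second does not involve $a$ and is at most $Be^\lambda$. So $L/B^2$ is an average of products $\phi(a)\psi(b)$ with $\phi,\psi\in[0,1]$. Also $|M_g-L|=L|e^{W_g}-1|\le B^3\lambda_g$.

For any set of rows $A$, the first two weights in (4) give

$$
\begin{aligned}
\|\mathbf 1_AD\|_2^2&=\langle\mathbf 1_AD,L\rangle-\langle\mathbf 1_AD,\hat M_g\rangle+\langle\mathbf 1_AD,M_g-L\rangle\\
&\le2B^2\gamma^4+B^3\lambda_g\,\mathbb E_a\mathbf 1_A(a)\|D(a,\cdot)\|_2 .
\end{aligned}
$$

For $A=[q]$, the last term is at most $B^3\lambda_g\|D\|_2$, which gives the first claim. For $A=A_g$, it is at most $\frac12\|\mathbf 1_{A_g}D\|_2^2$, which gives the second. ∎

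**Lemma 3.** Every $q\times q$ matrix $\Theta$ satisfies $\|\Theta\|_{\rm op}^2\le\|\Theta\|_\infty\|\Theta\|_\square$. Moreover, let $V\in\mathcal V$, let $U\in\mathcal U$ have $U_k=0$, and put

$$
F(a,z)=\Theta(a,z_k)\,e^{U(a,z)}/N_V(z).
$$

Then $\|F\|_{\rm op}\le C\|\Theta\|_{\rm op}$, and $\|M_g[F]\|_2\le C\|\Theta\|_{\rm op}$ for every $g\ne k$.

*Proof.* The symmetric kernel $\kappa(a,a')=\mathbb E_b\Theta(a,b)\Theta(a',b)$ has operator norm $\|\Theta\|_{\rm op}^2$. This is at most $\max_a\mathbb E_{a'}|\kappa(a,a')|\le\|\Theta\|_\infty\|\Theta\|_\square$.

Let $w(z_{-k})=\max_{z_k}1/N_V(z)$, so that $1/N_V\le w\le e^{18\lambda}/N_V$. Write

$$
F=Q(a,z_{-k})\,\Theta(a,z_k)\,\omega(z),\qquad Q=e^Uw,\qquad \omega=1/(wN_V)\in(0,1].
$$

By Lemma 1, $\mathbb E[Q(a,Z)^2\mid Z_g=b]\le C$ for all $a,b,g$. Integrating over $Z_k$ first, we get for every $\phi$

$$
\mathbb E\big(\mathbb E_a\phi(a)F(a,Z)\big)^2\le B\|\Theta\|_{\rm op}^2\ \mathbb E_a\big[\phi(a)^2\,\mathbb EQ(a,Z)^2\big]\le C\|\Theta\|_{\rm op}^2\|\phi\|_2^2 .
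$$

Next, $\mathbb E[F\mid Z_{-k}]=Q\,y$, where

$$
y(a,z_{-k})=\mathbb E_b\,\Theta(a,b)\,\omega(b,z_{-k})f_k(b\mid z_{-k}).
$$

Thus $\|y\|_2\le B\|\Theta\|_{\rm op}$. For $g\ne k$ we have $M_g[F]=M_g[Qy]$. Let $f_g(b)\le B$ be the marginal density of $Z_g$. Conditional Cauchy–Schwarz gives

$$
M_g[Qy](a,b)^2\le Cf_g(b)\,\mathbb E[y(a,Z)^2\mid Z_g=b].
$$

Averaging over $a$ and $b$ yields $\|M_g[F]\|_2^2\le C\|y\|_2^2$. ∎

**Step 1: reweighting the fit.** For $g\in\mathcal J$, let $\rho_g=M_g/\hat M_g$ on the rows outside $A_g$, and $\rho_g=1$ on the rows in $A_g$. For $g\notin\mathcal J$, let $\rho_g=1$. Lemma 2 and the third hypothesis give

$$
\|\rho_g\hat M_g-M_g\|_2\le C\gamma\qquad\text{for all }g. \tag{6}
$$

Put $R_g=\log\rho_g$. We have $\rho_g\in[B^{-4},B^4]$ and $|R_g|\le B^2|M_g-\hat M_g|$. By the definition of $A_g$, every row of $R_g$ has L2 norm at most $2B^5\lambda_g$. Hence $R\in\mathcal V$, and

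$$
\max_g\|W_g-R_g\|_\infty\le9\lambda,\qquad \Omega(W-R)\le3B^5\lambda=B^{-8}\Lambda. \tag{7}
$$

Define the unnormalized function

$$
\tilde\pi(a,z)=\pi_V(a,z)\prod_g\rho_g(a,z_g)=e^{(V+R)(a,z)}/N_V(z).
$$

**Step 2: $\tilde\pi$ is close to $\pi_V$ in operator norm.** For $k\in\mathcal J$, let

$$
\Theta_k=e^{V_k}(\rho_k-1)=\mathbf 1_{A_k^c}\,\frac{e^{V_k}}{\hat M_k}\,(M_k-\hat M_k).
$$

Setting rows to zero does not increase the cut norm, so (4) gives $\|\Theta_k\|_\square\le\gamma^4$. Since $\|\Theta_k\|_\infty\le C$, Lemma 3 gives $\|\Theta_k\|_{\rm op}\le C\gamma^2$.

Insert the factors $\rho_k$ one at a time. This writes $\tilde\pi-\pi_V$ as a sum of $|\mathcal J|\le\lambda/\gamma$ functions of the form in Lemma 3, with $\Theta=\Theta_k$. In the same way, $\tilde\pi-\rho_g\pi_V$ is such a sum over $k\in\mathcal J\setminus\{g\}$. Since $M_g[\rho_g\pi_V]=\rho_gM_g[\pi_V]$, we obtain

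$$
\|\tilde\pi-\pi_V\|_{\rm op}\le C\gamma,\qquad \big\|M_g[\tilde\pi]-\rho_gM_g[\pi_V]\big\|_2\le C\gamma\quad\text{for all }g. \tag{8}
$$

**Step 3: $\tilde\pi$ is close to $\pi$ in L2.** Expanding $\log(\tilde\pi/\pi)$ gives

$$
\begin{aligned}
\mathbb E\,\mathbb E_a(\tilde\pi-\pi)\log\frac{\tilde\pi}{\pi}
={}&\sum_g\big\langle M_g[\tilde\pi]-M_g,\ V_g+R_g-W_g\big\rangle\\
&+\mathbb E\Big[(\mathbb E_a\tilde\pi-1)\log\frac{N_W}{N_V}\Big].
\end{aligned}\tag{9}
$$

Applying the first bound in (8) to $\phi\equiv1$ gives $\|\mathbb E_a\tilde\pi-1\|_2\le C\gamma$. By Lemma 1, the last term of (9) is at most $C\gamma$.

By (6) and (8), $M_g[\tilde\pi]-M_g$ is within $C\gamma$ of $\rho_g(M_g[\pi_V]-\hat M_g)$ in L2. Moreover $\sum_g\|V_g+R_g-W_g\|_2\le2\Lambda$. By Cauchy–Schwarz on each block, the sum in (9) is at most

$$
C\gamma+\sum_g\big\langle M_g[\pi_V]-\hat M_g,\ \rho_g(V_g+R_g-W_g)\big\rangle. \tag{10}
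$$

Define

$$
V'_g=(1-B^{-4}\rho_g)V_g+B^{-4}\rho_g(W_g-R_g).
$$

The weights $B^{-4}\rho_g$ lie in $[B^{-8},1]$. By (7), $\|V'_g\|_\infty\le9\lambda$ and

$$
\Omega(V')\le(1-B^{-8})\Lambda+\Omega(W-R)\le\Lambda.
$$

Hence $V'\in\mathcal V$. Since $\rho_g(V_g+R_g-W_g)=B^4(V_g-V'_g)$, condition (3) bounds the sum in (10) by $B^4\gamma$. The left side of (9) is therefore at most $C\gamma$.

For $x,y>0$ we have $(x-y)\log(x/y)\ge(x-y)^2/\max(x,y)$. By Cauchy–Schwarz and Lemma 1,

$$
\|\tilde\pi-\pi\|_2^4\le\mathbb E\,\mathbb E_a\frac{(\tilde\pi-\pi)^2}{\max(\tilde\pi,\pi)}\cdot\mathbb E\,\mathbb E_a\max(\tilde\pi,\pi)^3\le C\gamma .
$$

Finally, (8) and Lemma 1 give $\|\tilde\pi-\pi_V\|_{S_4}^2\le\|\tilde\pi-\pi_V\|_{\rm op}\|\tilde\pi-\pi_V\|_2\le C\gamma$. The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 2

The concentration inequalities used here and below are standard [19]. Let $\ell'=\log(CG\gamma^{-12}/\delta)$. Each batch of samples is fresh and is shared by all blocks. Each estimate below fails with probability at most $e^{-\ell'}$ given the past. There are at most $CG\gamma^{-12}$ estimates, so all succeed with probability at least $1-\delta$. We work on this event and cap each loop at its stated length.

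**The fit step.** We apply the Frank–Wolfe method [8, 15] on $\mathcal V$ to

$$
\Phi(V)=\mathbb E\log N_V(Z)-\sum_g\langle V_g,\hat M_g\rangle.
$$

Its gradient in block $g$ is $M_g[\pi_V]-\hat M_g$. By Lemma 1, there is a constant $C_1\ge1$, depending only on $\lambda$, with three properties on $\mathcal V$.

- $|\Phi|\le C_1$.
- All entries of $M_g[\pi_V]$ lie in $[0,C_1]$.
- The second derivative of $\Phi$ in any direction $U\in\mathcal U$ is at most $\mathbb E\,\mathbb E_a\pi_VU^2\le C_1$.

To estimate $M_g[\pi_V]$, average the matrices $\pi_V(a,Z)\,q\mathbf 1\{Z_g=b\}$ over $m$ samples. Each has L1 norm 1 and expected squared L2 norm at most $Cq$. The L1 error of the average therefore has mean at most $C\sqrt{q/m}$. By McDiarmid's inequality, it exceeds its mean by at most $\sqrt{2\ell'/m}$.

Clip the entries at $C_1$ and call the result $\check M_g$. Its squared L2 error is at most $C_1$ times the L1 error above. So $m=C\gamma^{-4}(q+\ell')$ gives

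$$
\|\check M_g-M_g[\pi_V]\|_2\le\gamma/(16\Lambda)\qquad\text{for all }g.
$$

Consequently, $\sum_g\langle\check M_g-\hat M_g,V_g-V_g'\rangle$ is within $\gamma/8$ of the left side of (3), uniformly over $V'\in\mathcal V$.

Start from $V=0$. At each iteration, maximize this estimate over $V'\in\mathcal V$ to accuracy $\gamma/8$. This is a second-order cone program of polynomial size.

- If the value found is at most $\gamma/2$, stop. Then (3) holds.
- Otherwise the left side of (3) is at least $\gamma/4$ at $V'$. Replace $V$ by $V+\frac{\gamma}{4C_1}(V'-V)$. This lowers $\Phi$ by at least $\gamma^2/(32C_1)$.

The step ends within $C\gamma^{-2}$ iterations and uses at most $C\gamma^{-6}(q+\ell')$ samples.

**The audit step.** We use the following result of Alon and Naor [1]. There are an absolute constant $c_0\in(0,1]$ and a deterministic polynomial-time algorithm that, given a matrix $U$, finds sign vectors $\phi,\psi$ with $\mathbb E_{a,b}U(a,b)\phi(a)\psi(b)\ge c_0\|U\|_\square$.

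Put $\eta=c_0\gamma^4$, and let $\bar M_g$ be the empirical density of $(Y,Z_g)$ on $C\gamma^{-8}(q+\ell')$ samples. Each weight $H$ in (4) is determined by the past and has entries in $[0,B^7]$. For fixed signs, $\mathbb E_{a,b}H\bar M_g\phi\psi$ is the sample mean of $H(Y,Z_g)\phi(Y)\psi(Z_g)$. Hoeffding's inequality and a union bound over the $4^q$ pairs of sign vectors give

$$
\|H(\bar M_g-M_g)\|_\square\le\eta/8. \tag{11}
$$

This is the only use of the labels. If they follow $\pi^\circ$, each mean shifts by at most $B^7\|\pi^\circ-\pi\|_1$. So (11) still holds when $\|\pi^\circ-\pi\|_1\le\eta/(16B^7)$.

Run the Alon–Naor algorithm on $H(\bar M_g-\hat M_g)$ for the three weights. If all three values are at most $\eta/2$, the block *passes*, and (11) shows that it is balanced.

Otherwise we obtain a matrix $\Psi(a,b)=H(a,b)\phi(a)\psi(b)$ with $\langle\Psi,M_g-\hat M_g\rangle\ge\eta/4$. Add $\eta\Psi/(4B^{14})$ to $\hat M_g$ and clip the entries to $[B^{-2},B^2]$. This lowers $\|M_g-\hat M_g\|_2^2$ by at least $\eta^2/(16B^{14})$. That quantity starts below $B^4$, so each block fails in at most $T_0=\lceil16B^{18}/\eta^2\rceil$ rounds.

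**Counting the rounds.** Every block passes at least once in the first $T_0+1$ rounds. When a block $g\notin\mathcal J$ passes, Lemma 2 gives $\|M_g-\hat M_g\|_2\le2B^3\gamma$. This distance never increases afterwards.

Theorem 1 therefore applies in every later round in which all blocks of $\mathcal J$ pass. At most $T_1=(\lambda/\gamma+1)T_0+1$ rounds are excluded. In those rounds, Lemma 1 gives $\|\pi_{V^t}-\pi\|_{S_4}\le C$. Taking $T=\lceil T_1/\gamma\rceil\le C\gamma^{-10}$, we get

$$
\|\hat\pi-\pi\|_{S_4}\le C\gamma^{1/4}+C\gamma\le\epsilon
$$

for $\gamma=\epsilon^4/C$. The number of samples is at most

$$
C\gamma^{-18}(q+\ell')\le C\epsilon^{-73}\big(q+\log(G/\delta)\big).
$$

Applying the operator $\hat\pi-\pi$ to $\phi=\mathbf 1_A$ gives (5). ∎

## Appendix C. Proof of Theorem 3

We first give a two-sample test and then build an edge test from it. In Lemmas 4 and 5, $\ell\ge1$ is arbitrary.

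**Lemma 4.** Let $u,v$ be densities on $[q]^2$ bounded by $K\ge1$, and let $\sigma\in(0,1]$. A polynomial-time test distinguishes $\|u-v\|_2\le\sigma/4$ from $\|u-v\|_2\ge\sigma$ with error probability at most $5e^{-\ell}$. It uses $O(K(q\sqrt\ell+\ell)/\sigma^2)$ samples of each density.

*Proof.* Let $m=c_1K(q\sqrt\ell+\ell)/\sigma^2$, where $c_1$ is a large absolute constant. Put $s=Km/q^2$ and $\theta=m^2\sigma^2/q^2$. Draw a Poisson$(m)$ number of samples from each density. The cell counts are then independent Poisson variables with means at most $s$.

Let $\xi_c$ be the difference of the two counts in cell $c$, clipped to $[-\lceil8s\rceil,\lceil8s\rceil]$. Repeat the experiment to get an independent copy $\xi'_c$. The test reports "far" if $\sum_c\xi_c\xi_c'>\theta/4$. It needs more than $8m$ samples with probability at most $e^{-m}\le e^{-\ell}$.

*Mean.* Let $\mu_c=\mathbb E\xi_c$, which vanishes when the two Poisson means agree. Its derivative in the first mean is the probability that one extra sample increases $\xi_c$. That happens whenever the two counts sum to less than $\lceil8s\rceil$, so the derivative lies in $[3/4,1]$ by Markov's inequality. Hence

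$$
\Sigma:=\sum_c\mu_c^2\ \in\ \big[\tfrac9{16},1\big]\cdot m^2\|u-v\|_2^2/q^2 .
$$

*Fluctuations.* Let $\zeta_c=\xi_c-\mu_c$. If $s<1$, then $|\zeta_c|\le16$ and $\mathbb E\zeta_c^2\le2s$.

If $s\ge1$, let $x\in[-s,s]$ be the mean of the unclipped difference. Clipping moves the difference toward $x$, and $|\xi_c-x|\le10s$. Bernstein's inequality for Poisson variables then gives $\mathbb P(|\xi_c-x|>t)\le2e^{-t^2/(11s)}$ for all $t>0$.

In both cases, for an absolute constant $c_2$,

$$
\mathbb E|\zeta_c|^k\le s(1+s)^{k/2-1}(c_2\sqrt k)^k\qquad\text{for all }k\ge2 .
$$

So $\zeta_c$ is sub-Gaussian with variance proxy $O(1+s)$. The product $\zeta_c\zeta'_c$ satisfies Bernstein's moment condition with variance $O(s^2)$ and scale $O(1+s)$. With probability at least $1-4e^{-\ell}$,

$$
\begin{aligned}
\Big|\sum_c\xi_c\xi_c'-\Sigma\Big|&\le\Big|\sum_c\mu_c(\zeta_c+\zeta_c')\Big|+\Big|\sum_c\zeta_c\zeta'_c\Big|\\
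&\le O\big(\sqrt{\Sigma(1+s)\ell}\big)+O\big(sq\sqrt\ell+(1+s)\ell\big)\ \le\ \frac\Sigma4+\frac\theta{16}.
\end{aligned}
$$

The last step uses that each of $sq\sqrt\ell$, $s\ell$ and $\ell$ is at most $\theta/c_1$. The statistic is thus at most $9\theta/64$ in the close case and at least $23\theta/64$ in the far case. ∎

**Lemma 5.** Let $X\in[q]^p$ be any random vector whose full conditional densities lie in $[1/B,B]$. Fix $i\ne j$, and let $\pi$ be the conditional density of $X_i$ given $Z=X_{-i}$. Put

$$
\pi^0=\mathbb E[\pi\mid X_{-ij}],\qquad \Gamma=M_j[\pi-\pi^0].
$$

Suppose we are given an average $r$ of functions $\pi_V$, $V\in\mathcal V$, with $\|r-\pi\|_{S_4}\le\epsilon\le1/(20B^2)$. There is a polynomial-time test using $C(q\sqrt\ell+\ell)\epsilon^{-2}+C\ell\epsilon^{-8}$ fresh samples that, with probability at least $1-6e^{-\ell}$,

- answers "no edge" if $\|\pi-\pi^0\|_2\le\epsilon$;
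- answers "edge" if $\|\Gamma\|_2\ge40B^2\epsilon$.

*Proof.* Let $\bar r$ be the uniform average of $r$ over $x_j$. Since the conditional density of $X_j$ is at least $1/B$, this averaging has norm at most $\sqrt B$ on the L2 space of $Z$. It also multiplies fourth moments by at most $B$. By Lemma 1, $r(a,Z)$ and $\bar r(a,Z)$ have fourth moments at most $C$ for every $a$.

*First stage.* By definition, $\|r-\bar r\|_{S_4}^4$ is the mean of a computable function of two samples. That function has variance at most $C$, by Jensen's inequality. A median of means on $C\ell\epsilon^{-8}$ samples estimates it to within $(2B\epsilon)^4$, with failure probability at most $e^{-\ell}$. Answer "edge" if the estimate exceeds $2(2B\epsilon)^4$.

If $\|\pi-\pi^0\|_2\le\epsilon$, then $\|r-\pi^0\|_{S_4}\le2\epsilon$. Averaging over $x_j$ leaves $\pi^0$ unchanged, so $\|r-\bar r\|_{S_4}\le2(1+\sqrt B)\epsilon\le2B\epsilon$. The first stage does not answer "edge" in this case.

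Whenever we reach the second stage, $\|r-\bar r\|_{S_4}\le3B\epsilon$. Conditional expectation is a contraction, so

$$
\|\pi^0-\bar r\|_{\rm op}=\big\|\mathbb E[\pi-\bar r\mid X_{-ij}]\big\|_{\rm op}\le4B\epsilon. \tag{12}
$$

*Second stage.* Let $u=M_j[\pi]$ be the density of $(X_i,X_j)$. Let $v=M_j[\bar r]$ be the density of the same pair after $X_i$ is redrawn from $\bar r(\cdot,X_{-ij})$. We can sample from both, using separate observations, and both are bounded by $C$.

Column $b$ of $u-v-\Gamma=M_j[\pi^0-\bar r]$ is the adjoint of $\pi^0-\bar r$ applied to the function $f_j(b\mid X_{-ij})\le B$. By (12),

$$
\|u-v-\Gamma\|_2\le4B^2\epsilon.
$$

Jensen's inequality gives $\|\Gamma\|_2\le\sqrt B\|\pi-\pi^0\|_2$. So $\|u-v\|_2\le5B^2\epsilon$ in the first case of the lemma, and $\|u-v\|_2\ge36B^2\epsilon$ in the second. Apply Lemma 4 with $\sigma=20B^2\epsilon$. ∎

**Proof of the upper bound.** If $W_{ij}=0$, then $\pi=\pi^0$.

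Now let $ij$ be an edge and fix a value $x$ of $X_{-ij}$. Let $u_x$ be the conditional density of $(X_i,X_j)$, and let $v_x$ be the product of its marginals. Both are at least $B^{-2}$, and $\Gamma$ is the expectation of $u_x-v_x$ over $x$.

The matrix $\log(u_x/v_x)$ equals $W_{ij}$ plus a function of the form $s(a)+t(b)$. Both $u_x-v_x$ and $W_{ij}$ are orthogonal to all such functions. Therefore

$$
\langle W_{ij},u_x-v_x\rangle=\Big\langle\log\frac{u_x}{v_x},\,u_x-v_x\Big\rangle\ge B^{-2}\Big\|\log\frac{u_x}{v_x}\Big\|_2^2\ge B^{-2}\|W_{ij}\|_2^2. \tag{13}
$$

Averaging over $x$ and using Cauchy–Schwarz gives $\|\Gamma\|_2\ge B^{-2}\tau$.

Take $\epsilon=\tau/(40B^4)$. Apply Theorem 2 at every node, with failure probability $\delta/(2p)$, on one common sample. Then apply Lemma 5 to every pair, with $\log(12p^2/\delta)$ in place of $\ell$, on a second common sample. A union bound completes the proof.

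**Proof of the lower bound.** Let $P_0$ be the law of $n$ uniform samples, which corresponds to the empty graph. To define $P_1$, choose one of $J$ fixed disjoint pairs at random and give it the potential

$$
W=\tau\,S\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$

where $S$ is a uniformly random $\frac q2\times\frac q2$ sign matrix. All other parameters are zero, so Assumptions 1.1 and 1.2 hold. Let $P_1$ be the resulting mixture law of $n$ samples.

The likelihood ratio of one sample is $1+\tanh(\tau)W/\tau$. Consider the likelihood ratios of $n$ samples under two independent choices of the model. Their inner product under $P_0$ is 1 if the pairs differ. Otherwise it is $(1+\tanh^2(\tau)\bar s)^n$, where $\bar s$ is an average of $q^2/4$ independent signs. Hence

$$
\chi^2(P_1\|P_0)\le J^{-1}\min\big\{e^{n\tau^2},\ e^{2n^2\tau^4/q^2}\big\}.
$$

The hypothesis on $n$ implies $n\tau^2\le\frac12\max\{\log J,\,q\sqrt{\log J}\}$. So $\chi^2\le J^{-1/2}\le1/4$, and the total variation distance is at most $1/4$. Deciding whether the graph is empty with success probability $2/3$ would require a distance of at least $1/3$. ∎

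## Appendix D. Proof of Corollary 1

Let $\beta\le1/4$ be a parameter, fixed at the end. The constants below do not depend on it. Let $\mu_i$ be the law of $X_i$, and let $\nu_i\propto e^{h_i}$ be a probability vector. The conditional law of $X_i$ given $X_{-i}$ is within a factor $e^{2\lambda}$ of $\nu_i$, and so is $\mu_i$.

**Splitting the symbols.** Draw $O(\beta^{-1}q\log(pq/\delta))$ samples. Call a symbol *frequent* at node $i$ if its empirical frequency is at least $\beta/(2q)$, and *rare* otherwise. By Chernoff's bound, with probability at least $1-\delta/2$, two facts hold at every node:

- the rare symbols have total probability at most $\beta$;
- each frequent symbol $a$ has empirical frequency in $[\frac34\mu_i(a),\frac54\mu_i(a)]$.

Let $q'=\lceil8q/\beta\rceil$. Normalize the frequencies of the frequent symbols and round them to multiples of $1/q'$. This gives a partition of $[q']$ into cells $I_{i,a}$ with

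$$
\mu_i(a)/2\le|I_{i,a}|/q'\le2\mu_i(a).
$$

Let $d_i$ map each element of $I_{i,a}$ to $a$.

Transform each new sample $X$ into $\tilde X\in[q']^p$, independently across coordinates. If $X_i$ is frequent, $\tilde X_i$ is uniform on its cell. If $X_i$ is rare, $\tilde X_i$ is uniform on $[q']$. The density of $\tilde X_i$ given $X_{-i}$ lies in $[e^{-4\lambda}/2,\ 2e^{4\lambda}+1]$, and so does its density given $\tilde X_{-i}$. The density bounds in Assumption 2 and Lemma 5 thus hold with $4\lambda$ in place of $\lambda$.

**Comparison with a bounded-width model.** Let $P'$ be the model on $[q']^p$ with the uncentered parameters

$$
W'_{ij}(a,b)=W_{ij}(d_i(a),d_j(b)),\qquad h'_i(a)=\log\frac{q'\nu_i(d_i(a))}{|I_{i,d_i(a)}|}.
$$

Since $|h_i'|\le2\lambda+\log2$, its width is at most $4\lambda$. We claim that, for every set $S$ of one or two nodes,

$$
\mathbb E\,\big\|\mathrm{Law}(\tilde X_S\mid\tilde X_{-S})-P'(\,\cdot\mid\tilde X_{-S})\big\|_{\rm TV}\le C\beta. \tag{14}
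$$

Condition on $(X_{-S},\tilde X_{-S})$. The symbols $X_S$ are frequent with probability at least $1-C\beta$. On that event, $\tilde X_S$ has the law given by the formula for $P'(\cdot\mid\tilde X_{-S})$, with $X_k$ in place of $d_k(\tilde X_k)$.

This substitution changes the exponent by at most

$$
2\sum_{i\in S}\sum_{k\notin S}\|W_{ik}\|_\infty\mathbf 1\{X_k\text{ is rare}\}.
$$

It changes the law in total variation by at most a constant times this quantity, whose mean is at most $4\lambda\beta$. Averaging over $X_{-S}$ given $\tilde X_{-S}$ proves (14).

From now on $\pi$, $\pi^0$ and $\Gamma$ refer to $\tilde X$, and $\pi'$ is the conditional density of node $i$ under $P'$. By (14) and boundedness, $\|\pi-\pi'\|_1\le C\beta$ and $\|\pi-\pi'\|_2\le C\sqrt\beta$.

**Non-edges.** If $W_{ij}=0$, then $\pi'$ does not depend on coordinate $j$. Since $\pi^0$ is the L2 projection of $\pi$ onto such functions, $\|\pi-\pi^0\|_2\le C\sqrt\beta$.

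**Edges.** Let $W''$ be $W'_{ij}$ with its rows and columns centered. Inequality (13) applies to $W''$ and to every conditional pair density of $P'$. The map $u_x\mapsto u_x-v_x$ is 3-Lipschitz in L1, so (14) gives

$$
\langle W'',\Gamma\rangle\ge\|W''\|_2^2/C-C\beta. \tag{15}
$$

On $I_{i,a}\times I_{j,b}$, the matrix $W''$ equals $W^\circ(a,b):=W_{ij}(a,b)-s(a)-t(b)$, for functions with $|s|,|t|\le2\lambda$. Extend $s$ and $t$ by zero to the rare symbols.

Given $X_{-ij}$, the law of $(X_i,X_j)$ is proportional to $e^{W^\circ}Q$ for a product probability measure $Q\le C\mu_i\otimes\mu_j$. Mutual information is at most the Kullback–Leibler divergence from any product measure, and hence at most the $\chi^2$ divergence from $Q$. Since $W^\circ$ is bounded,

$$
\tau^2\le I(X_i;X_j\mid X_{-ij})\le C\,\mathbb E_{\mu_i\otimes\mu_j}(W^\circ)^2\le C\|W''\|_2^2+C\beta .
$$

For $\beta\le\tau^2/C$, this and (15) give $\|\Gamma\|_2\ge\tau/C$.

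**Conclusion.** Choose $\epsilon=\tau/C$ small enough that every edge meets the second condition of Lemma 5. Then choose $\beta=\epsilon^{16}/C$ small enough that every non-edge meets the first, and that the last sentence of Theorem 2 applies with target $\pi'$ and accuracy $\epsilon/2$. The resulting estimate satisfies

$$
\|r-\pi\|_{S_4}\le\epsilon/2+C\sqrt\beta\le\epsilon.
$$

Lemma 5 and a union bound recover the graph as in Appendix C. Since $q'\le Cq\tau^{-16}$, the total number of samples is at most $C\tau^{-89}q\log(pq/\delta)$. ∎
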